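# A One-Comparator Proof of Convergence for Heterogeneous Learning in Stochastic Routing Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider routing games in which each population m runs stochastic mirror descent with its own Bregman divergence and its own learning rates $\theta_m t^{-\alpha_m}$. Krichene, Krichene, Dong and Bayen showed that the last iterate satisfies the usual bound for the average iterate, up to a factor $2+\ln t$. We give a simpler proof of their theorem, with the same generality and the same constants. Earlier last-iterate arguments combine estimates against a whole sequence of comparison points. We use one point, chosen to minimize the expected potential plus a logarithmic penalty, and we apply the standard regret bound to it once.**

## I. Introduction

Routing games describe how selfish users share a congested network. Their equilibria were introduced by Wardrop [18], and Beckmann et al. [2] identified them as the minimizers of a convex potential. Blum et al. [5] show that no-regret players approach equilibrium in a time-averaged sense. Krichene et al. [10] study the flows that are actually played, when losses are observed with noise and populations learn at different speeds. Their main result on this heterogeneous model, [10, Theorem 3], bounds the expected potential of the last iterate.

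The difficulty in such a result is that regret controls a sum over time, while the theorem concerns its last term. Shamir and Zhang [17], building on Zhang [20], bound the regret against every past iterate and chain these bounds through a recursion on suffix averages. This is the route taken in [10]. Lin et al. [11] and Orabona [14] condense the recursion into a lemma on sequences. Theirs is the simplest earlier argument we know, and it remains in use, see e.g. Schliserman and Koren [16]. Zamani and Glineur [19] instead move the comparison point at every step, and Liu and Zhou [12] extend this to stochastic mirror descent. Defazio et al. [7] transfer a regret bound from an auxiliary sequence by rescaling its steps. Recently, Condat and Richtárik [6], developing an observation they credit to Grimmer and Shen, track a Moreau envelope whose parameter vanishes at the horizon.

In this article, we show that one fixed comparison point is enough. We take the past time $r$ that minimizes the expected potential plus a multiple of $\ln(t-r)$. The iterates between $r$ and $t$ are then worse than $x^{(r)}$ by a known margin. These margins use up almost all the regret allowed against $x^{(r)}$, and what is left bounds the last iterate. The proof needs no suffix averages, no recursion, no auxiliary sequence, and no preliminary result on the average iterate.

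Section II recalls the game and the learning model. Section III states the assumptions and the regret bound, which is proved from the definitions in the Appendix. We prove the theorem in Section IV. In Section V, we illustrate the choice of penalty and compare the argument with earlier ones. The separate results of [10] on homogeneous learning are not revisited.

## II. The Game and the Learning Dynamics

### A. Equilibria as minimizers of a potential

A finite set $\mathcal M$ of populations shares a directed graph. Population $m$ splits a fixed mass among its paths, so its strategy $x_m$ lies in a scaled simplex $\mathcal X_m$. A joint strategy $x\in\mathcal X=\times_m\mathcal X_m$ induces a flow $M_ex$ on each edge $e$, linear in $x$. The edge then costs $c_e(M_ex)$, with $c_e$ continuous and increasing, and the loss of a path is the total cost of its edges. The vector of path losses is the gradient of the convex potential

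$$f(x)=\sum_e\int_0^{M_ex}c_e(u)\,du,$$

whose minimizers are the Wardrop equilibria [2], [15].

As in [10], the analysis does not use the network. From now on, each $\mathcal X_m$ is any convex compact set in finite dimension, and $f$ is any continuous convex function on $\mathcal X$. We write $f^\star$ for its minimum and $\mathcal X^\star$ for its set of minimizers.

### B. Learning dynamics

Population $m$ has a differentiable convex function $\psi_m$ on $\mathcal X_m$, with Bregman divergence

$$D_{\psi_m}(x,y)=\psi_m(x)-\psi_m(y)-\langle\nabla\psi_m(y),x-y\rangle .$$

Its learning rates are $\eta^m_t=\theta_mt^{-\alpha_m}$, where $\theta_m>0$ and $\alpha_m\in(0,1)$. Distributed stochastic mirror descent (DSMD) starts from a deterministic point $x^{(1)}\in\mathcal X$. At time $t$, population $m$ receives the block $\hat\ell^{(t)}_m$ of a random vector $\hat\ell^{(t)}$ and moves to

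$$x_m^{(t+1)}=\operatorname*{arg\,min}_{x_m\in\mathcal X_m}\ \langle\hat\ell_m^{(t)},x_m\rangle+\frac1{\eta_t^m}D_{\psi_m}(x_m,x_m^{(t)}). \tag{1}$$

Let $\mathcal F_t$ be generated by $\hat\ell^{(1)},\dots,\hat\ell^{(t)}$, so that $x^{(t)}$ is $\mathcal F_{t-1}$-measurable.

## III. Regret of Distributed Stochastic Mirror Descent

### A. Assumptions and notation

*Assumption 1:* For every $m$ and every $t\ge1$:

(i) $\frac{\mu_m}2\|x-y\|^2\le D_{\psi_m}(x,y)\le D_m$ for all $x,y\in\mathcal X_m$, where $\mu_m,D_m>0$;

(ii) $\mathbb E\|\hat\ell_m^{(t)}\|_*^2\le G^2$, where $\|\cdot\|_*$ is the dual norm;

(iii) $\mathbb E[\hat\ell^{(t)}\mid\mathcal F_{t-1}]$ is almost surely a subgradient of $f$ at $x^{(t)}$.

These are the hypotheses of [10]. There, (ii) is imposed on the whole vector $\hat\ell^{(t)}$, which implies it for each block. Define

$$B_t=\sum_{m\in\mathcal M}\left(\frac{D_m}{\theta_m}\frac1{t^{1-\alpha_m}}+\frac{\theta_mG^2}{2\mu_m(1-\alpha_m)}\frac1{t^{\alpha_m}}\right).$$

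It is convenient to list a minimizer among the iterates. We fix $x^{(0)}\in\mathcal X^\star$, which plays no part in the dynamics, and set

$$a_\tau=\mathbb E\big[f(x^{(\tau)})\big]-f^\star\qquad(\tau\ge0).$$

In particular, $a_0=0$.

### B. The regret bound

The expected regret against $x^{(r)}$, counted from time $r$ to time $t$, is at most $B_t$ per round.

*Proposition 1:* Under Assumption 1, for all integers $0\le r<t$,

$$\sum_{\tau=r+1}^t(a_\tau-a_r)\le(t-r+1)\,B_t. \tag{2}$$

This is the classical telescoping estimate of Beck and Teboulle [1], Zinkevich [21] and Nemirovski et al. [13], and it is also the starting point of [10]. The Appendix gives a complete proof.

## IV. Convergence of Heterogeneous DSMD

### A. Convergence of the last iterate

The following is [10, Theorem 3], where the unindexed $\theta$ in the printed statement stands for $\theta_m$.

*Theorem 1:* Under Assumption 1, the DSMD iterates satisfy, for all $t\ge1$,

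$$\mathbb E\big[f(x^{(t)})\big]-f^\star\le(2+\ln t)\,B_t. \tag{3}$$

The right-hand side is $\mathcal O\big(t^{-\min(\alpha_{\min},\,1-\alpha_{\max})}\ln t\big)$, with $\alpha_{\min}=\min_m\alpha_m$ and $\alpha_{\max}=\max_m\alpha_m$.

*Proof:* Choose $r\in\{0,\dots,t-1\}$ to minimize $a_r+B_t\ln(t-r)$, and let $k=t-r$. By minimality, $a_{t-j}-a_r\ge B_t\ln(k/j)$ for $1\le j<k$. Substituting this in (2) gives

$$a_t-a_r\le B_t\Big(k+1-\sum_{j=1}^{k-1}\ln\frac kj\Big)\le B_t\Big(k+1-\int_1^k\ln\frac ku\,du\Big)=B_t\,(2+\ln k).$$

By minimality again, $a_r+B_t\ln k\le a_0+B_t\ln t=B_t\ln t$, and (3) follows. ∎

The integral equals $k-1-\ln k$, and it is at most the sum because the integrand decreases. Both vanish when $k=1$. Note also that $r$ depends only on the numbers $a_\tau$ and $B_t$. It is therefore deterministic, and its choice raises no question of measurability.

### B. Convergence to the equilibrium set

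*Corollary 1:* Under Assumption 1, the distance from $x^{(t)}$ to $\mathcal X^\star$ tends to $0$ in expectation. In the routing game, the flows thus converge in mean to the set of Wardrop equilibria.

*Proof:* Let $\epsilon>0$. By compactness and continuity, there is $\delta>0$ such that $f(x)-f^\star\ge\delta$ whenever $d(x,\mathcal X^\star)\ge\epsilon$. Markov's inequality gives $\mathbb E\,d(x^{(t)},\mathcal X^\star)\le\epsilon+\operatorname{diam}(\mathcal X)\,a_t/\delta$, and $a_t\to0$ by Theorem 1. ∎

## V. Example and Comparison

### A. An extremal sequence

Without the penalty, $r$ would be the best past time, and the argument would give only $a_t-a_r\le(k+1)B_t$. The logarithm is there to cancel the term $k$. The following numerical sequence shows that it is the right choice.

Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$, and take

$$a_\tau=B_t(H_t-H_{t-\tau})\quad(0\le\tau<t),\qquad a_t=B_t(H_t+1).$$

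We have $\sum_{j=0}^{k-1}(H_k-H_j)=k$, since each $1/i$ with $i\le k$ is counted $i$ times. So this sequence satisfies (2) with equality for every $r$. Moreover, $a_t>(\tfrac32+\ln t)B_t$. Hence using all $t$ inequalities (2), where we use one, cannot improve (3) by as much as $B_t/2$.

The logarithm is also necessary for the algorithm itself when $\alpha_m=\frac12$. This was shown by Harvey et al. [8], and in dimension one by Beretta et al. [3].

### B. Comparison with earlier arguments

Like ours, the earlier proofs start from an inequality for one step of the algorithm. The simplification lies in the passage to the last iterate. In its most compact form [11], [14], the suffix-average argument first derives the identity

$$a_t=\frac1t\sum_{\tau=1}^ta_\tau+\sum_{k=1}^{t-1}\frac1{k(k+1)}\sum_{\tau=t-k+1}^t(a_\tau-a_{t-k}) \tag{4}$$

from a recursion on suffix averages. It then bounds the full average, bounds each of the $t-1$ inner sums by a regret estimate, and sums a harmonic series. In Section IV, the minimum of a finite list replaces the identity and its proof, and one regret estimate replaces $t$ of them.

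| Argument | Comparison points | Auxiliary sequence | How the estimates are combined |
|---|---|---|---|
| Suffix averages [10], [11], [14], [17] | a minimizer and all past iterates | suffix averages | recursion, or identity (4) |
| Moving reference [12], [19] | one per step | weights and convex combinations | weighted sum and Jensen's inequality |
| Moreau envelope [6] | one proximal point per step | envelopes with shrinking parameter | step-by-step propagation |
| Section IV | one | none | only one estimate is used |

The second and third methods were developed for a single sequence of learning rates. They also yield results that we do not attempt, such as exact worst-case constants and bounds for composite objectives.

The ingredients of our argument have precedents. Using a past iterate as a comparator is due to [17], [20]. Jain et al. [9] select iterates by their expected value, and chain one such iterate per phase of a specially designed schedule. Beretta et al. [4] use the best iterate and the last visits to successive levels of $f$ to obtain a deterministic bound that depends on the dimension. Minimizing a function plus a barrier is the familiar device behind maximum principles. To our knowledge, what is new is the penalized choice of $r$, which reduces the theorem to a single comparison.

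## VI. Conclusion

We proved the last-iterate bound of [10] for heterogeneous DSMD, with its original constants, from the regret against one well-chosen point. The dynamics enter only through inequality (2). The same proof therefore applies to any learning rule that satisfies such an inequality, and it gives a last-iterate bound equal to $2+\ln t$ times the regret per round.

## Appendix

### A. Proof of Proposition 1

Let $q=\max(r,1)$ and fix a population $m$. Write $z=x_m^{(r)}$, and $\lambda_\tau=\tau^{\alpha_m}/\theta_m$, so that $\lambda_0=0$ and $\lambda_\tau=1/\eta^m_\tau$ for $\tau\ge1$. Let $s_\tau=D_m-D_{\psi_m}(z,x_m^{(\tau)})$, which lies in $[0,D_m]$.

*One step.* Abbreviate $x=x_m^{(\tau)}$, $x^+=x_m^{(\tau+1)}$ and $g=\hat\ell_m^{(\tau)}$. The first-order optimality condition in (1), followed by the definition of $D_{\psi_m}$, gives

$$\langle g,x^+-z\rangle\le\lambda_\tau\langle\nabla\psi_m(x^+)-\nabla\psi_m(x),z-x^+\rangle=\lambda_\tau\big(s_{\tau+1}-s_\tau-D_{\psi_m}(x^+,x)\big).$$

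By Young's inequality and Assumption 1(i),

$$\langle g,x-x^+\rangle\le\frac{\eta_\tau^m}{2\mu_m}\|g\|_*^2+\lambda_\tau D_{\psi_m}(x^+,x).$$

Adding the two and using $\lambda_\tau s_\tau\ge\lambda_{\tau-1}s_\tau$, we obtain

$$\langle\hat\ell_m^{(\tau)},x_m^{(\tau)}-z\rangle\le\lambda_\tau s_{\tau+1}-\lambda_{\tau-1}s_\tau+\frac{\eta_\tau^m}{2\mu_m}\|\hat\ell_m^{(\tau)}\|_*^2. \tag{5}$$

*Sum over time.* We have $s_{t+1}\le D_m$. We also have $\lambda_{q-1}s_q=\lambda_{q-1}D_m$, because $s_q=D_m$ if $r\ge1$, and $\lambda_{q-1}=0$ if $r=0$. Sum (5) over $q\le\tau\le t$ and take expectations. Assumption 1(ii) and the bound $\sum_{\tau=q}^t\tau^{-\alpha_m}\le\int_{q-1}^tu^{-\alpha_m}du$ yield

$$\sum_{\tau=q}^t\mathbb E\langle\hat\ell_m^{(\tau)},x_m^{(\tau)}-x_m^{(r)}\rangle\le\frac{D_m}{\theta_m}\big(t^{\alpha_m}-(q-1)^{\alpha_m}\big)+\frac{\theta_mG^2}{2\mu_m(1-\alpha_m)}\big(t^{1-\alpha_m}-(q-1)^{1-\alpha_m}\big).$$

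*Sum over populations.* For $\beta\in(0,1)$ we have $(q-1)^\beta\ge(q-1)t^{\beta-1}$, hence $t^\beta-(q-1)^\beta\le(t-q+1)t^{\beta-1}$. Applying this to both terms and summing over $m$,

$$\sum_{\tau=q}^t\mathbb E\langle\hat\ell^{(\tau)},x^{(\tau)}-x^{(r)}\rangle\le(t-q+1)B_t\le(t-r+1)B_t .$$

For $\tau\ge q$, the vector $x^{(\tau)}-x^{(r)}$ is bounded and $\mathcal F_{\tau-1}$-measurable. Conditioning on $\mathcal F_{\tau-1}$ and using Assumption 1(iii) shows that the term of index $\tau$ is at least $a_\tau-a_r$. The term $\tau=r$, when present, is zero. This proves (2). ∎
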